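\documentclass[12pt,reqno]{amsart}
\usepackage{amsfonts,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\cL}{\mathcal L}
\newcommand{\E}{\mathsf E}

\begin{document}
\title[No-action regions in finite fuel problems]{No-action regions in regular finite fuel exit time problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study how to keep a diffusion with constant isotropic noise inside a domain, using a finite amount of fuel at a bounded rate. The criterion is the expected discounted time before exit. For a ball of any dimension and a smooth radial drift, under a nondegeneracy assumption which holds for all analytic drifts, we find a necessary and sufficient condition for a threshold rule to be optimal. Under this condition the optimal control is unique, and the radius of the no-action region is a continuous, strictly decreasing function of the fuel amount. We find its limit shape for large thrust and, when the curve starts nondegenerately at the boundary, its small fuel asymptotics. For the centered Ornstein--Uhlenbeck system with little fuel we prove that the radius is not monotone in the attraction rate, an effect observed numerically by Rokhlin and Mironenko. Finally, for an unstable linear system on a sufficiently long interval, we show that any asymmetry of the interval destroys the monotonicity in fuel once the thrust bound is large.
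\end{abstract}

\maketitle

\section{Introduction}

A randomly perturbed system has to stay inside a domain $G$. It carries an engine of limited thrust and a tank which is never refilled. When should the engine be switched on, and how does the answer depend on the fuel that is left?

Such questions go back to \cite{BatChe67} and have mostly been treated for singular controls, that is, for unlimited thrust. The explicit solution of the quadratic tracking problem in \cite{BenSheWit80} exhibits a natural principle: the more fuel is left, the smaller is the no-action region. Convex problems of this kind are reduced to optimal stopping in \cite{KarShr86}. Nonconvex ones can have several free boundaries: see \cite{KarOcoWanZer00,DeAFerMor15,MorRod24}. Singular finite fuel problems with exit criteria were solved in \cite{SudWee92,Jac02}.

For bounded thrust, threshold rules are known to be optimal in many one-dimensional models without a fuel constraint: see, e.g., \cite{BenSheWit80,EksMatSaa26}. The threshold is then a number, determined by ordinary differential equations. When both constraints are present, the value function satisfies a parabolic equation on one side of an unknown curve, with fuel in the role of time.

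The closest work is that of Rokhlin and Mironenko \cite{RokMir15}, who characterized the value function of the exit time problem with both constraints as a viscosity solution. Their computations for the drift $-kx$ on a symmetric interval suggest that the no-action region is an interval, and that it shrinks as fuel is added. They also found, unexpectedly, that it first widens and then narrows as $k>0$ grows. To our knowledge, none of these observations has been proved. Here we prove them (the last one for small fuel amounts) and show where the first two cease to hold.

Let $G\subset\mathbb R^d$ be a smooth bounded domain, $b$ a smooth Lipschitz vector field, and $W$ a $d$-dimensional Wiener process with augmented natural filtration $\mathbb F$. The state $X$ and the fuel amount $Y$ satisfy
\begin{equation}\label{eq:sde}
dX_t=(b(X_t)-\alpha_t)\,dt+\sqrt2\,dW_t,\quad dY_t=-|\alpha_t|\,dt,\quad (X_0,Y_0)=(x,y).
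\end{equation}
Fix $a,\beta>0$. An $\mathbb F$-progressive process $\alpha$ with values in $\mathbb R^d$ is \emph{admissible} if $|\alpha|\le a$ and $Y\ge0$. With $\theta$ the exit time of $X$ from $G$, put
$$u(x,y)=\inf_\alpha\E e^{-\beta\theta}.$$
Then $(1-u)/\beta=\sup_\alpha\E\int_0^\theta e^{-\beta t}dt$ is the value function of \cite{RokMir15}. Any constant noise intensity $\sigma>0$ is reduced to $\sqrt2$ by a time change, which multiplies $b,a,\beta$ by $2/\sigma^2$.

Put $\cL=\Delta+b\cdot\nabla-\beta$, with derivatives taken in $x$. The value without fuel, $\psi=u(\cdot,0)$, solves $\cL\psi=0$ in $G$, $\psi=1$ on $\partial G$. The Hamilton--Jacobi--Bellman equation is
\begin{equation}\label{eq:hjb}
\cL u=aS^+,\qquad S:=|\nabla u|+u_y .
\end{equation}
It prescribes full thrust where $S>0$, and no action where $S<0$.

Section \ref{sec:2} constructs $u$ by discretizing the fuel. Section \ref{sec:3} contains the main result, Theorem \ref{th:1}, which describes the optimal strategy in a ball. In place of convexity, the proof uses the positive homogeneity of \eqref{eq:hjb}, which gives a maximum principle for the relative marginal value of fuel $-u_y/u$. Section \ref{sec:4} treats the asymptotics of the switching curve and its dependence on $k$. Section \ref{sec:5} shows that without symmetry additional fuel can make the controller stop acting.

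\section{Approximation of the value function}\label{sec:2}

For $h>0$ put $u_0=\psi$ and consider the recursion
\begin{equation}\label{eq:scheme}
\cL u_n=aS_n^+\ \text{ in } G,\quad u_n=1\ \text{ on }\partial G,\qquad S_n:=|\nabla u_n|+\frac{u_n-u_{n-1}}h .
\end{equation}
We use the notation
$$q_n=\frac{u_{n-1}-u_n}{hu_n},\qquad M_n=\max_{\overline G}q_n\quad(n\ge1),\qquad M_0=\max_{\overline G}\frac{|\nabla\psi|}{\psi}.$$

\begin{lemma}\label{lem:1}
The recursion has a unique solution $u_n\in C^2(\overline G)$. We have $0<u_n\le u_{n-1}\le1$ and $M_n\le M_{n-1}$. For each $p<\infty$ the functions $u_n$ are bounded in $W^{2,p}(G)$, uniformly in $n$ and $h$.
\end{lemma}

\begin{proof}
For $f\in C^1(\overline G)$ consider the problem
$$\cL w=a\bigl(|\nabla w|+(w-f)/h\bigr)^+,\qquad w|_{\partial G}=1.$$
Suppose that $w_1$ satisfies the inequality $\ge$ with datum $f_1$, and $w_2$ satisfies the inequality $\le$ with datum $f_2\ge f_1$. Then $w_1-w_2$ has no positive interior maximum. This gives a comparison principle and the bound $\min(0,\min f)\le w\le1$. The right-hand side is Lipschitz in $(w,\nabla w)$. So the $W^{2,p}$ estimates, interpolation, the Leray--Schauder theorem and the Schauder estimates \cite{GilTru01} give a unique solution $w=Tf\in C^2(\overline G)$.

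By comparison and homogeneity, $T$ preserves order and $T(\lambda f)\ge\lambda Tf$ for $0<\lambda\le1$. Comparison also gives $\psi/(1+hM_0)\le T\psi\le\psi$. Applying $T$ to the inequalities $u_{n-1}/(1+hM_n)\le u_n\le u_{n-1}$, we obtain both monotonicity statements by induction. Finally, $0\le\cL u_n\le a|\nabla u_n|$, and the uniform bound follows from the $W^{2,p}$ estimates and interpolation.
\end{proof}

\begin{lemma}\label{lem:2}
As $h\to0$, the functions $u_{\lceil y/h\rceil}(x)$ and their $x$-gradients converge to $u$ and $\nabla u$ locally uniformly on $\overline G\times[0,\infty)$. The function $u$ is positive and Lipschitz, $\nabla u$ is continuous, and $u(\cdot,y)$ is bounded in each $W^{2,p}(G)$, $p<\infty$, uniformly in $y$. Equation \eqref{eq:hjb} holds in the viscosity sense and almost everywhere.
\end{lemma}

\begin{proof}
By Lemma \ref{lem:1}, every sequence $h\to0$ has a subsequence along which this convergence holds, with a limit $\widetilde u\ge e^{-M_0y}\psi$ of the stated regularity. We identify $\widetilde u$ by randomizing the fuel amount, as Carr \cite{Car98} randomizes the maturity of an option.

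Let $\Pi$ be a Poisson process of rate $1/h$, independent of $W$, with $n$-th jump time $\Gamma_n$. Put $\nu_t=n-\Pi(\int_0^t|\alpha_s|ds)$, and switch the control off when $\nu$ reaches $0$. For $t<\theta$ the bounded process $e^{-\beta t}u_{\nu_t}(X_t)$ has zero drift when $\nu_t=0$. When $\nu_t=j\ge1$ its drift is
$$e^{-\beta t}\bigl(\cL u_j-\alpha_t\cdot\nabla u_j-|\alpha_t|(u_j-u_{j-1})/h\bigr)\ge0.$$
A control which is admissible for the fuel amount $y$ is never switched off on $\{\Gamma_n>y\}$. Hence $u_n(x)\le u(x,y)+\mathsf P(\Gamma_n\le y)$.

The drift vanishes for the feedback $aI_{\{S_j>0\}}\nabla u_j/|\nabla u_j|$. Equations with bounded measurable drift and unit diffusion have strong solutions \cite{Ver80}. So, conditionally on $\Pi$, this feedback defines an $\mathbb F$-progressive control, which uses at most $\Gamma_n$ units of fuel. Hence $u_n(x)\ge\E u(x,\Gamma_n)$.

If $nh\to y'$, then $\Gamma_n\to y'$ in probability. Since $u$ is nonincreasing in $y$, we get $\widetilde u(x,y+\varepsilon)\le u(x,y)\le\widetilde u(x,y-\varepsilon)$ for $0<\varepsilon<y$. Thus $\widetilde u=u$.

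The viscosity property follows as in \cite{BarSou91}. A strict local minimum of $u-f$, with $f$ a test function, is a limit of discrete local minima. At these points $\nabla u_n=\nabla f$, $\Delta u_n\ge\Delta f$ and $u_n-u_{n-1}\le f(\cdot,nh)-f(\cdot,nh-h)$. In the limit,
\begin{equation}\label{eq:visc}
\Delta f+b\cdot\nabla f-\beta u\le a(|\nabla f|+f_y)^+ .
\end{equation}
Maxima are treated in the same way. A function in $W^{2,1}_{p,\rm loc}$, $p>d+1$, has a second order parabolic Taylor expansion almost everywhere (see the appendix of \cite{CraFokKocSwi98}). So \eqref{eq:hjb} holds almost everywhere.
\end{proof}

\section{Characterization of the optimal strategy}\label{sec:3}

In this section and the next one $G=\{|x|<l\}$ and $b(x)=b_0(|x|)x/|x|$. By uniqueness, $u_n$ and $u$ depend on $x$ only through $r=|x|$. On radial functions
$$\cL f=f''+Bf'-\beta f,\qquad B(r)=\frac{d-1}r+b_0(r).$$
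Put $\rho(r)=r^{d-1}\exp\int_0^rb_0$, so that $(\rho\psi')'=\beta\rho\psi$. The relative gain from a small push in the problem without fuel is $\mu=\psi'/\psi$. It is positive on $(0,l]$ and solves
\begin{equation}\label{eq:ric}
\mu'+\mu^2+B\mu=\beta,\qquad\mu(0)=0 .
\end{equation}

\begin{assumption}\label{as:1}
The function $\mu$ is not constant on any interval.
\end{assumption}

This is automatic if $b_0$ is real analytic.

\begin{definition}
The problem is \emph{of threshold type} if for almost every $y>0$ there is $r_y\in[0,l]$ such that $S(\cdot,y)\le0$ a.e.\ on $(0,r_y)$ and $S(\cdot,y)\ge0$ a.e.\ on $(r_y,l)$.
\end{definition}

\begin{theorem}\label{th:1}
Let Assumption \ref{as:1} hold, and let $a>0$ be arbitrary. The problem is of threshold type if and only if there is $\xi_*\in(0,l]$ such that
\begin{equation}\label{eq:H}
\mu'\ge0\ \text{ on }(0,\xi_*),\qquad \mu'\le0\le B'\ \text{ on }(\xi_*,l).
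\end{equation}
In this case the following statements hold.
\begin{enumerate}
\item[(i)] $u\in C^{2,1}(G\times(0,\infty))$.
\item[(ii)] There is a continuous, strictly decreasing function $\xi$ on $(0,\infty)$, with $\xi(0+)=\xi_*$ and $\xi(\infty)=0$, such that $S<0$ for $|x|<\xi(y)$ and $S>0$ for $\xi(y)<|x|<l$.
\item[(iii)] For $|x|\le\xi(y)$ we have $u(x,y)=e^{-\Lambda(y)}\psi(x)$, where
\begin{equation}\label{eq:Lam}
\Lambda(y)=\int_0^y\mu(\xi(s))\,ds\le a\,(l-\xi(y)).
\end{equation}
\item[(iv)] The system \eqref{eq:sde} with the feedback
$$\alpha_t=a\,\frac{X_t}{|X_t|}\,I_{\{Y_t>0,\ |X_t|>\xi(Y_t)\}}$$
has a unique strong solution up to time $\theta$. This control is optimal, and every optimal control coincides with it $dt\otimes d\mathsf P$-a.e.\ before $\theta$.
\end{enumerate}
\end{theorem}

Condition \eqref{eq:H} involves only the uncontrolled system. By Assumption \ref{as:1}, $\xi_*$ is the unique maximum point of $\mu$ on $[0,l]$. Note that a threshold structure, whenever it is present, forces the monotonicity in fuel.

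We need two lemmas. The first one holds for every radial drift. Put
$$m=\frac{u_r}u,\qquad q=-\frac{u_y}u,\qquad\Lambda(y)=\log\frac{\psi(0)}{u(0,y)}.$$

\begin{lemma}\label{lem:3}
Each $q_n$ is nonincreasing in $r$. Consequently, $u_n'/u_n\ge\mu$, the function $m$ is nondecreasing in $y$, the function $q$ has a version which is nonincreasing in $r$, $\Lambda$ is concave, and $0\le q\le\Lambda'$ a.e.
\end{lemma}

\begin{proof}
The function $U_n=\log u_n$ satisfies
$$U_n''+(U_n')^2+BU_n'-\beta=a(|U_n'|-q_n)^+,$$
with zero on the right for $n=0$. Put $\delta=U_n-U_{n+1}=\log(1+hq_{n+1})$. Then $\delta\ge0$ and $\delta'(0)=\delta(l)=0$. Subtract two consecutive equations. For a weight $E=\rho\exp\int_0^rc$, with $c$ bounded and measurable, we get $(E\delta')'\le0$ if $n=0$, and
$$(E\delta')'=aE\chi\,(q_{n+1}-q_n),\qquad0\le\chi\le1,$$
if $n\ge1$. In particular, $q_1$ is nonincreasing.

Suppose that $q_n$ is nonincreasing, and let $(r_1,r_2)$ be a maximal interval on which $\delta'>0$. We have $r_2<l$, since $\delta\ge\delta(l)$. So $E\delta'$ vanishes at both ends. On this interval $q_{n+1}-q_n$ increases. Hence $E\delta'$ is first nonincreasing and then nondecreasing, and it cannot be positive. This contradiction completes the induction.

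It follows that $U_n'$ is nondecreasing in $n$, and that $U_{n-1}(0)-U_n(0)=\log(1+hM_n)$ is nonincreasing in $n$. The remaining statements follow from Lemma \ref{lem:2}.
\end{proof}

\begin{lemma}\label{lem:4}
Let $\xi:(0,\infty)\to(0,l)$ be continuous and nonincreasing. For each $x\in G$, $y>0$ there is exactly one admissible control on $[0,\theta)$, up to null sets, such that $\alpha_t$ is a nonnegative multiple of $X_t$ and, while $Y_t>0$,
\begin{equation}\label{eq:comp}
|\alpha_t|=a\ \text{ if }|X_t|>\xi(Y_t),\qquad\alpha_t=0\ \text{ if }|X_t|<\xi(Y_t).
\end{equation}
The corresponding process spends zero time on the curve $|x|=\xi(y)$.
\end{lemma}

\begin{proof}
Let $g$ be the inverse of $s\mapsto\xi(s)-s$, extended by zero to $[\xi(0+),\infty)$. It is $1$-Lipschitz. With $Z=|X|-Y$, admissibility and \eqref{eq:comp} amount to
\begin{equation}\label{eq:incl}
-a\le\dot Y\le0,\qquad\dot Y=-a\ \text{ if }Y>g(Z),\qquad\dot Y=0\ \text{ if }Y<g(Z).
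\end{equation}
For any continuous path $Z$, a solution of \eqref{eq:incl} is obtained as a limit point of the solutions of $\dot Y=-a\min\{1,n(Y-g(Z))^+\}$. Two solutions with the same initial value, driven by $Z$ and $\widetilde Z$, satisfy
$$\sup_{s\le t}|Y_s-\widetilde Y_s|\le\sup_{s\le t}|Z_s-\widetilde Z_s|.$$
Indeed, where $Y-\widetilde Y$ exceeds the right-hand side, either $Y>g(Z)$ or $\widetilde Y<g(\widetilde Z)$. In both cases $Y-\widetilde Y$ does not increase. Thus $Y$ is a nonanticipative Lipschitz functional of $Z$.

Away from the origin put $\Theta=X/|X|$ and $R=Z+Y$. For a radial control, \eqref{eq:sde} is equivalent to
$$dZ=B(R)\,dt+\sqrt2\,\Theta\cdot dW,\qquad
d\Theta=-\frac{d-1}{R^2}\Theta\,dt+\frac{\sqrt2}R(I-\Theta\Theta^T)\,dW.$$
While $\xi(y)/2\le R\le l$, the coefficients are Lipschitz functionals of the path of $(Z,\Theta)$. So there is a unique strong solution. In the ball $|X|<\xi(y)$ the control must vanish, since $Y\le y$. We therefore alternate between the uncontrolled equation, used until $|X|\ge\xi(y)$, and the above system, used until $|X|=\xi(y)/2$ or $|X|=l$. The switching times do not accumulate, since the drift in \eqref{eq:sde} is bounded in $G$.

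Finally, while $Y>0$ and $X\ne0$, the process $|X|-\xi(Y)$ is a continuous semimartingale with quadratic variation $2\,dt$. By the occupation times formula it spends zero time at $0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:1}]
\emph{Step 1: condition \eqref{eq:H} is sufficient.} Define $\xi_n\in[0,\xi_*]$ by $\mu(\xi_n)=M_n$. This sequence is nonincreasing. We claim that $u_n$ is a multiple of $\psi$ on $[0,\xi_n]$, and that $S_n\le0$ there.

Assume the first assertion for $n-1$, and put $f=u_{n-1}/(1+hM_n)$. On $[0,\xi_n]$ we have
$$\cL f=0,\qquad |f'|+(f-u_{n-1})/h=f\,(\mu-M_n)\le0 .$$
So $f$ solves the same equation as $u_n$ on this interval. By Lemma \ref{lem:3}, $M_n=q_n(0)$, that is, $f(0)=u_n(0)$. The difference $e=f-u_n$ satisfies $|e'(r)|\le C\int_0^r(|e|+|e'|)$, because $\rho(s)/\rho(r)$ is bounded for $s\le r$. By Gronwall's inequality $e=0$, and the claim follows.

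On $[\xi_n,\xi_*]$ Lemma \ref{lem:3} gives $S_n/u_n\ge\mu-M_n\ge0$. Also $S_n(l)=u_n'(l)\ge0$. On the open set $\{S_n<0\}\cap(\xi_*,l)$ we have $\cL u_n=0$, and therefore
$$\cL S_n=-B'u_n'-h^{-1}\cL u_{n-1}\le0 .$$
At a negative interior minimum we would have $\cL S_n>0$. Hence $S_n\ge0$ on $[\xi_n,l]$.

By Helly's theorem, $\xi_{\lceil y/h\rceil}$ converges pointwise along a sequence $h\to0$. The bounded functions $S_{\lceil y/h\rceil}$ converge weakly$^*$ to $S$. So the problem is of threshold type.

\smallskip
From now on we assume only that the problem is of threshold type. We derive (i)--(iv) and \eqref{eq:H}.

\smallskip
\emph{Step 2: the switching curve.} Put
$$\xi(y)=\max\{r\in[0,l]:\ m(\cdot,y)=\mu\text{ on }[0,r]\}.$$
Since $m$ is continuous and nondecreasing in $y$, the function $\xi$ is nonincreasing and left-continuous. For $y>0$ we have $u(\cdot,y)\not\equiv\psi$: otherwise $u=\psi$ for all smaller fuel amounts, in contradiction with \eqref{eq:hjb}. Hence $\Lambda(y)>0$ and $\xi(y)<l$. Consider the sets
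$$N=\{r\le\xi(y),\ y>0\},\qquad D=\{\xi(y)<r<l,\ y>0\},$$
the second of which is open. On $N$ we have $u=e^{-\Lambda}\psi$, and \eqref{eq:hjb} gives $S=u(\mu-\Lambda')\le0$ a.e. For almost every $y$ we have $\cL u=0$ in the ball of radius $r_y$, so that $r_y\le\xi(y)$. Hence $S\ge0$ a.e.\ in $D$.

We claim that for almost every $y$
\begin{equation}\label{eq:fit}
\Lambda'(y)=\mu(\xi(y))=\max_{[0,\xi(y)]}\mu .
\end{equation}
Only $\Lambda'\le\mu(\xi)$ remains to be proved. The function
$$K(r,y)=\log(u/\psi)+\Lambda(y)=\int_0^r(m-\mu)\,ds$$
satisfies $K_y=\Lambda'-q\ge\Lambda'-m$ a.e.\ in $D$. Let $\xi$ and $\Lambda$ be differentiable at $y$. Integrating over $(y,y+\varepsilon)$ and letting $r\downarrow\xi(y)$, we get
$$\varepsilon\bigl(\Lambda'(y)-\mu(\xi(y))+o(1)\bigr)\le K(\xi(y),y+\varepsilon)
=\int_{\xi(y+\varepsilon)}^{\xi(y)}(m(s,y+\varepsilon)-\mu(s))\,ds .$$
The last integral is $o(\varepsilon)$, which proves \eqref{eq:fit}. By left-continuity, the second equality in \eqref{eq:fit} holds for every $y>0$.

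\smallskip
\emph{Step 3: regularity.} Since $aS-\cL u=aSI_N$, we have almost everywhere
\begin{equation}\label{eq:heat}
au_y-\Delta u=b\cdot\nabla u-\beta u-a|\nabla u|+au\,\bigl(\mu(r\wedge\xi(y))-\mu(\xi(y))\bigr).
\end{equation}
The right-hand side is bounded, measurable, and H\"older continuous in $x$, uniformly in $y$. For such right-hand sides the interior Schauder estimate in the space variables holds \cite{Bra69,KryPri10}: $u(\cdot,y)$ is bounded in $C^{2,\varepsilon}_{\rm loc}(G)$, locally uniformly in $y>0$. As $u$ is continuous, its Hessian in $x$ is jointly continuous. In $D$ the equation is linear:
\begin{equation}\label{eq:lin}
au_y=\cL u-au_r .
\end{equation}
So $u$ is smooth in $D$, up to $r=l$.

Suppose that $\xi(y_0+)<\xi(y_0)$ for some $y_0>0$, and take $r$ strictly between these values. As $y\downarrow y_0$,
$$q(r,y)=m(r,y)-\frac{\cL u}{au}(r,y)\to\mu(r).$$
By Lemma \ref{lem:3}, $\mu$ is nonincreasing on $(\xi(y_0+),\xi(y_0))$. By \eqref{eq:fit} it is then constant there, contrary to Assumption \ref{as:1}. Thus $\xi$ is continuous. Now \eqref{eq:heat} shows that $u_y$ is continuous. This proves (i), and \eqref{eq:hjb}, \eqref{eq:fit} hold everywhere.

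\smallskip
\emph{Step 4: the shape of $\xi$.} Fix $y$ and put $e(r)=\exp(-a(r-\xi(y))^+)$. The inequality $\cL u\le aI_Du_r$ means that $(\rho eu_r)_r\le\beta\rho eu$. Hence
$$(eu)_r\le eu_r\le\frac\beta{\rho(r)}\int_0^r\rho\,eu\,ds .$$
The function $e^{-\Lambda}\psi$ satisfies the corresponding equality and agrees with $eu$ at $r=0$. By Gronwall's inequality, $eu\le e^{-\Lambda}\psi$. At $r=l$ this is the inequality in \eqref{eq:Lam}, so (iii) holds. By the concavity of $\Lambda$,
\begin{equation}\label{eq:al}
y\,\mu(\xi(y))\le al,
\end{equation}
and therefore $\xi(\infty)=0$.

Suppose that $\xi(y_0)=0$. Then $\Lambda'(y_0)=0$, and so $u_y(\cdot,y_0)=0$. The function $-u_y\ge0$ solves \eqref{eq:lin} in $D$. By the strong maximum principle it vanishes in $D\cap\{y\le y_0\}$. By continuity $\Lambda'(y)=q(\xi(y),y)=0$ for $y\le y_0$, contrary to $\Lambda(y_0)>0$. Thus $\xi>0$.

Suppose that $\xi=r_0$ on an open interval $I$. Then $\Lambda$ is affine on $I$, and $u$ is smooth on $[r_0,l]\times I$. In this strip
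$$aq_y=q_{rr}+(2m+B-a)q_r,\qquad q\le q(r_0,\cdot)=\mu(r_0),\qquad q(l,\cdot)=0 .$$
The strong maximum principle and Hopf's lemma give $q_r(r_0,y)<0$. But $q_r=-m_y$, and $m(r_0,y)=\mu(r_0)$ on $I$. So $\xi$ is strictly decreasing.

\smallskip
\emph{Step 5: necessity of \eqref{eq:H}, and the sign of $S$.} Put $\xi_*=\xi(0+)$. The function $\xi$ takes all values in $(0,\xi_*)$. By \eqref{eq:fit} and Assumption \ref{as:1}, $\mu$ is strictly increasing on $[0,\xi_*]$.

In the strip $(\xi_*,l)\times(0,\infty)$ the function $u$ solves \eqref{eq:lin} with smooth initial datum, and so it is smooth up to $y=0$. There $u_y=-\psi'$. Hence $\mu=q(\cdot,0)$ is nonincreasing on $(\xi_*,l)$. Moreover, $\cL u$ is nonnegative and vanishes at $y=0$, so that
$$0\le\partial_y\cL u|_{y=0}=-\cL\psi'=B'\psi' .$$
This proves \eqref{eq:H}.

For $r<\xi(y)$ we have $S/u=\mu(r)-\mu(\xi(y))<0$. For $\xi(y)<r\le\xi_*$ we have $S/u\ge\mu(r)-\mu(\xi(y))>0$. For $r>\xi_*$ the nonnegative function $S$ satisfies $aS_y-\cL S+aS_r=B'u_r\ge0$, and it is positive at $r=\xi_*$. So it is positive by the strong maximum principle. This proves (ii).

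\smallskip
\emph{Step 6: verification.} For an admissible $\alpha$ let $\tau$ be the exit time of $(X,Y)$ from $G\times(0,\infty)$. The control vanishes once the fuel is exhausted. So $\E e^{-\beta\theta}=\E e^{-\beta\tau}u(X_\tau,Y_\tau)$, as in \cite[Lemma 1]{RokMir15}. It\^o's formula, localization and monotone convergence give
$$\E e^{-\beta\theta}-u(x,y)=\E\int_0^\tau e^{-\beta t}
\Bigl[(aS^+-|\alpha_t|S)+(|\alpha_t||\nabla u|-\alpha_t\cdot\nabla u)\Bigr]dt .$$
Both terms are nonnegative, and $u_r>0$ for $r>0$. By (ii), they vanish exactly when $\alpha$ has the properties listed in Lemma \ref{lem:4}. That lemma gives (iv).
\end{proof}

\begin{remark}
Condition \eqref{eq:H} can fail. Take $d=1$ and $b_0=A\sin(\pi r/l)$ with $A$ large. Since $B'<0$ near $l$, \eqref{eq:H} would require $\mu'\ge0$ on $[0,l]$. Then \eqref{eq:ric} gives $\mu\le\beta/A$ on $[0,l/2]$, and hence $\mu'\ge\beta/4$ on $[0,l/6]$. These bounds are incompatible.
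\end{remark}

\section{Optimal correction of a symmetric system}\label{sec:4}

Let Assumption \ref{as:1} and condition \eqref{eq:H} hold, and put $w=m-\mu$. Subtracting \eqref{eq:ric} from the equation $\cL u/u=a(m-q)$, we obtain
\begin{equation}\label{eq:w1}
w_r+w^2+(2\mu+B-a)w=a(\mu-q)\quad\text{in } D .
\end{equation}
On $N$ we have $w=w_r=0$. In $D$ we have $w>0$, since $w_r+(w+2\mu+B)w=aS/u>0$. As $q_r=-w_y$ and $q(l,y)=0$, it follows that
\begin{equation}\label{eq:w2}
\begin{gathered}
aw_y=\bigl(w_r+w^2+(2\mu+B-a)w\bigr)_r-a\mu'\quad\text{on }\{w>0\},\\
w_r+w^2+(2\mu+B-a)w=a\mu\ \text{ at }r=l,\qquad w(\cdot,0)=0 .
\end{gathered}
\end{equation}
Thus $\xi$ is the free boundary of an obstacle problem for a viscous Burgers equation.

\begin{theorem}\label{th:2}
Let Assumption \ref{as:1} and condition \eqref{eq:H} hold.
\begin{enumerate}
\item[(i)] If $\gamma:=\mu'(l)/\mu(l)>0$, then for each fixed $a$
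$$(l-\xi(y))^2=\frac{2y}a\Bigl(\log\frac a{\pi\gamma^2y}+o(1)\Bigr),\qquad y\to0 .$$
\item[(ii)] As $a\to\infty$, $\xi(at)\to\widehat\xi(t)$ uniformly in $t>0$. The limit is continuous, equals $\xi_*$ for $t\le t_*:=(l-\xi_*)/\mu(\xi_*)$, and solves $\widehat\xi\,'=-\mu(\widehat\xi)$ for $t>t_*$.
\end{enumerate}
\end{theorem}

For example, if $d=1$ and $b=0$, then $\sinh(\sqrt\beta\,\widehat\xi(t))=e^{-\beta t}\sinh(\sqrt\beta\,l)$. The law in (i) has the same form as that of the American put boundary near expiry \cite{EvaKusKel02,CheCha07}. We derive it by barriers.

\begin{proof}
(i) Here $\xi_*=l$. Put $\tau=y/a$, $z=l-r$, $c_0=2\mu(l)+B(l)-a$, and
$$V(z,\tau)=e^{-c_0z/2}\,\frac{w}{a\mu(l)},$$
extended by zero for large $z$. As $\tau\to0$, both $\max w$ and $l-\xi$ tend to zero, while $w_r$ stays bounded by \eqref{eq:w1}. So \eqref{eq:w2} gives, uniformly in $z$,
\begin{equation}\label{eq:V}
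V_\tau-V_{zz}=-\gamma+o(1)\ \text{ on }\{V>0\},\qquad -V_z(0,\tau)=1+o(1).
\end{equation}

The function $H=\int_0^\tau(\pi s)^{-1/2}e^{-z^2/4s}ds$ solves the heat equation. With $\zeta=z^2/4\tau$, the ratio $H/\sqrt\tau$ depends only on $\zeta$, and
$$-H_z=\operatorname{erfc}\sqrt\zeta,\qquad
H=\frac{\sqrt\tau\,e^{-\zeta}}{\sqrt\pi\,\zeta}\bigl(1+O(1/\zeta)\bigr)\quad(\zeta\to\infty).$$
Hence $\tau H_z^2/H^2=\zeta+O(1)$ for all $\zeta\ge0$. For $g>0$ put $\lambda=\frac12\log(1/\tau)$, $\eta=g\tau/\lambda$, and
$$\Phi=\bigl(H-\eta-\eta\log(H/\eta)\bigr)I_{\{H>\eta\}}.$$
This function is $C^1$ for small $\tau>0$ and tends to zero uniformly as $\tau\to0$. On $\{H>\eta\}$ we have $\Phi_z<0$ and $\log(H/\eta)=\lambda-\zeta+O(\log\lambda)$. Also $\eta'=(g/\lambda)(1+1/(2\lambda))$. Therefore, uniformly on this set,
\begin{equation}\label{eq:Phi}
\Phi_\tau-\Phi_{zz}=-\eta\frac{H_z^2}{H^2}-\eta'\log\frac H\eta=-g+o(1),\qquad-\Phi_z(0,\tau)=1+o(1).
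\end{equation}
On the curve $H=\eta$ we have $\zeta/\lambda\to1$, and so $e^{-\zeta}\sim g\sqrt{\pi\tau}$. Thus $\{\Phi>0\}=\{z<z_g(\tau)\}$, where
$$z_g^2=2\tau\Bigl(\log\frac1{\pi g^2\tau}+o(1)\Bigr).$$

Let $g<\gamma$, and choose $c>1$ with $cg<\gamma$. Suppose that $V-c\Phi$ has a positive maximum over $\{z\ge0,\ \tau\le\tau_0\}$, with $\tau_0$ small. It is not attained at $z=0$, where the $z$-derivative is positive. So at the maximum point $V>0$ and $(\partial_\tau-\partial_{zz})(V-c\Phi)\ge0$; on the curve $H=\eta$ we take the second derivative from the right. This contradicts \eqref{eq:V} and \eqref{eq:Phi}. Hence $l-\xi\le z_g$ for small $\tau$.

Let $g>\gamma$, and choose $c<1$ with $cg>\gamma$. A positive maximum of $c\Phi-V$ is excluded in the same way at $z=0$ and on $\{V>0\}$. At a point where $V=0$ it is excluded by $V_z=0>\Phi_z$. Hence $l-\xi\ge z_g$ for small $\tau$. Letting $g\to\gamma$ proves (i).

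(ii) Put $\xi_a(t)=\xi(at)$ and $\delta_a(t)=\Lambda(at)/a$. By Theorem \ref{th:1}, $\delta_a'=\mu(\xi_a)$ and $\xi_a\le\xi_*\wedge(l-\delta_a)$. We show that the last inequality is asymptotically an equality.

Fix a small $\varepsilon>0$ and a fuel amount for which $\xi\le\xi_*-2\varepsilon$. We have $|2\mu+B|\le C_\varepsilon$ on $[\varepsilon,l]$, and $q\le\mu(\xi)$. By \eqref{eq:w1}, for $a\ge2C_\varepsilon/\varepsilon$ the function $p=w/a\ge0$ satisfies
$$p_r\ge a\,(1-\varepsilon/2-p)\,p+\mu(r)-\mu(\xi),\qquad\xi+\varepsilon\le r\le l .$$
On $[\xi+\varepsilon,\xi+2\varepsilon]$ we have $\mu(r)-\mu(\xi)\ge c_\varepsilon>0$. So $p_r\ge a\varepsilon p/2+c_\varepsilon$ there, as long as $p\le1-\varepsilon$. If $a$ exceeds a bound depending only on $\varepsilon$, then $p$ reaches the level $1-\varepsilon$ before $\xi+2\varepsilon$. It cannot fall below this level later, since at this level $p_r\ge a\varepsilon(1-\varepsilon)/2-\max\mu>0$. As $\Lambda=K(l,\cdot)=\int_\xi^lw\,dr$, we obtain
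$$\delta_a\ge(1-\varepsilon)(l-\xi_a-2\varepsilon).$$

Thus $\xi_a=\xi_*\wedge(l-\delta_a)+o(1)$ uniformly in $t$. By Gronwall's inequality, $\delta_a$ converges locally uniformly to the solution of $\delta'=\mu(\xi_*\wedge(l-\delta))$, $\delta(0)=0$. So $\xi_a\to\xi_*\wedge(l-\delta)=\widehat\xi$ uniformly on bounded sets. The convergence is uniform on $(0,\infty)$, since $\xi_a$ decreases and $\widehat\xi(\infty)=0$.
\end{proof}

We turn to the drift $b(x)=-kx$. For $d=1$ this is the correction problem computed in \cite[Section 3]{RokMir15}. We indicate the dependence on $k$ by writing $\xi(y;k)$ and $\mu_k$.

\begin{theorem}\label{th:3}
Let $b(x)=-kx$ on the ball $|x|<l$, with arbitrary $d,l,a,\beta$.
\begin{enumerate}
\item[(i)] Assumption \ref{as:1} and condition \eqref{eq:H} hold for every $k\in\mathbb R$.
\item[(ii)] For each $k>0$ we have $\xi(y;k)>\xi(y;0)$ for all sufficiently small $y$.
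\item[(iii)] For each $y>0$ we have $\xi(y;k)\to0$ as $k\to+\infty$.
\end{enumerate}
In particular, for all sufficiently small $y$ the function $k\mapsto\xi(y;k)$ is not monotone on $[0,\infty)$.
\end{theorem}

\begin{proof}
(i) The drift is analytic. Differentiating \eqref{eq:ric}, we get
$$(\rho\psi^2\mu')'=-\rho\psi^2B'\mu,\qquad\mu'(0)=\beta/d .$$
The function $B'=-k-(d-1)/r^2$ is nondecreasing. So $\mu'>0$ as long as $B'\le0$, and after the first zero of $\mu'$ we have $B'>0$ and $\mu'<0$. This gives \eqref{eq:H}. For $k\ge0$ we have $\mu'>0$ on $[0,l]$.

(ii) Put $\gamma_k(r)=\mu_k'/\mu_k$. By Theorem \ref{th:2}(i) it suffices to show that $\gamma_k(l)>\gamma_0(l)$. From \eqref{eq:ric},
\begin{equation}\label{eq:gam}
\gamma_k+\mu_k-\frac\beta{\mu_k}=kr-\frac{d-1}r,\qquad
\gamma_k'+\Bigl(\mu_k+\frac\beta{\mu_k}\Bigr)\gamma_k=k+\frac{d-1}{r^2}.
\end{equation}
The power series of $\mu_k$ gives $\gamma_k-\gamma_0=2kr/(d+2)+O(r^3)$, which is positive for small $r$. Next, $f=\mu_0/r$ satisfies $rf''+(d+1+2r^2f)f'=-2rf^2<0$. So $f'<0$, that is, $r\gamma_0<1$.

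Let $r>0$ be the first point at which $\gamma_k=\gamma_0$. The first identity in \eqref{eq:gam} gives
$$kr=(\mu_k-\mu_0)\bigl(1+\beta/(\mu_k\mu_0)\bigr).$$
The second one then gives
$$(\gamma_k-\gamma_0)'=k-\gamma_0(\mu_k-\mu_0)\bigl(1-\beta/(\mu_k\mu_0)\bigr)>k(1-r\gamma_0)>0 .$$
This is impossible at the first zero of a positive function.

(iii) By \eqref{eq:al} and the monotonicity of $\mu_k$, it suffices to show that $\mu_k(r)\to\infty$ for each $r>0$. If $\mu_k(r)\le C$, then $\psi(s)\ge e^{-Cr}\psi(r)$ for $s\le r$, and
$$\mu_k(r)=\beta\int_0^r\frac{\rho(s)\psi(s)}{\rho(r)\psi(r)}\,ds\ge\beta e^{-Cr}\int_0^r(s/r)^{d-1}e^{k(r^2-s^2)/2}ds .$$
The right-hand side exceeds $C$ for large $k$.
\end{proof}

\begin{remark}
We do not locate the turning value of $k$, which is about $3.5$ in the experiments of \cite{RokMir15}. In those experiments the no-action region also shrinks monotonically as the system becomes more unstable. This is not a general law. By comparison in \eqref{eq:ric}, $\mu_k(r)$ is strictly increasing in $k$, and $\xi_*=l$ for negative $k$ close to $0$. For such $k$ and any $t>0$, Theorem \ref{th:2}(ii) gives $\xi(at;k)>\xi(at;0)$ when $a$ is large.
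\end{remark}

\section{Optimal correction of an asymmetric system}\label{sec:5}

Let $d=1$ and $b(x)=-kx$ with $k<0$. Denote by $\varphi$ and $\omega$ the even and odd solutions of $\cL f=0$ on $\mathbb R$, with $\varphi(0)=\omega'(0)=1$. Then $\varphi>0$, $\omega'>0$ and $\varphi\omega'-\varphi'\omega>0$.

The odd function $\mu=\varphi'/\varphi$ solves \eqref{eq:ric} with $B=b$. It cannot increase on all of $(0,\infty)$, since then $|k|x\mu\le\beta$. By the proof of Theorem \ref{th:3}(i), it increases up to a point $\xi_*>0$ and strictly decreases afterwards. Put $\kappa=\mu(\xi_*)$. Then $|\mu|<\kappa$ except at $\pm\xi_*$.

On a symmetric interval additional fuel never switches the engine off, by Theorems \ref{th:1} and \ref{th:3}. This property does not survive the loss of symmetry.

\begin{theorem}\label{th:4}
Let $k<0$ and $G=(-l',l)$, where $\xi_*<l<l'$. For all sufficiently large $a$ the set
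$$\{(x,y_1,y_2):\ 0<y_1<y_2,\ \ S(x,y_1)>0>S(x,y_2)\}$$
has positive Lebesgue measure.
\end{theorem}

\begin{proof}
\emph{Step 1: where the last drop is spent.} Since $l<l'$, we have $\psi=C(\varphi+c\,\omega)$ with $C,c>0$. Every critical point of $\psi$ is a strict minimum. So there is only one, $x_0$, and $x_0<0$. Away from $x_0$ we have $\cL|\psi'|=k|\psi'|<0$.

We use the concave majorant method of optimal stopping \cite{DayKar03}. In the increasing variable $t=\omega/\varphi$ we have $\cL(\varphi f(t))=\varphi\,(t')^2f''(t)$. Hence $g=|\psi'|/\varphi$ is strictly concave in $t$ on each side of $x_0$, and it vanishes only at $x_0$. Its least concave majorant $\widehat g$ on $\overline G$ is therefore affine in $t$ on an interval $[x_-,x_+]$ with $x_-<x_0<x_+$. It equals $g$ at $x_\pm$ and outside this interval. The function $P=\varphi\widehat g$ is $C^1$ and piecewise smooth, and
$$P\ge|\psi'|,\qquad\cL P\le0,\qquad P=\psi'\ \text{ on }[x_+,l].$$

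We claim that $x_+<\xi_*$. To the right of $x_0$ we have $g=C(\mu+c\,\omega'/\varphi)$. For $x\ge\xi_*$ the inequality $\mu'\le0$ means that $\beta\le\mu(\mu+b)$. Since $\mu\omega<\omega'$, it follows that
$$\varphi\,(\omega'/\varphi)'=\beta\omega-(\mu+b)\omega'<0,$$
and so $g'<0$ on $[\xi_*,l]$. If $x_+\ge\xi_*$, then the slope of the affine piece is at most $(dg/dt)(x_+)<0$. Consequently,
$$g(x_-)>\widehat g(\xi_*)\ge g(\xi_*)>C\kappa .$$
But $g(x_-)=C(-\mu-c\,\omega'/\varphi)(x_-)<C\kappa$. This proves the claim. Fix an open interval $J$ whose closure lies in $(x_+\vee0,\xi_*)$. It does not depend on $a$.

\smallskip
\emph{Step 2: with little fuel the controller acts in $J$.} We show that $\{S>0\}$ has positive measure in $J'\times(0,y')$, for every interval $J'\subset J$ and every $y'>0$.

For $\delta>0$ the function $\underline u=\psi-y(P+\delta\varphi)$ satisfies $\cL\underline u\ge0$. For small $y$ it also satisfies $|\underline u_x|+\underline u_y\le0$. For such initial fuel amounts, $e^{-\beta t}\underline u(X_t,Y_t)$ is a submartingale up to time $\theta$ under every admissible control. Since $\underline u\le1$, we get $u\ge\underline u$. Hence
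$$(\psi-u)/y\le P+o(1)\quad\text{uniformly as }y\to0.$$

Suppose that $S\le0$ a.e.\ in $J'\times(0,y')$. Then on $J'$
$$\frac{\psi-u}y\ge\frac1y\int_0^y|u_x|\,ds=\psi'+o(1).$$
So $(\psi-u)/y\to\psi'$ uniformly on $J'$. By \eqref{eq:hjb}, $\cL(\psi-u)=0$ in $J'\times(0,y')$. Hence $\cL\psi'=0$ on $J'$, contrary to $\cL\psi'=k\psi'<0$.

\smallskip
\emph{Step 3: with more fuel the controller waits somewhere in $J$.} Choose a smooth function $\chi$ which equals $e^{kx^2/2}/\varphi^2$ to the left of $J$, and $-e^{kx^2/2}/\varphi^2$ to the right of $J$. Outside $J$ it solves $\chi'+(2\mu+b)\chi=0$. For $\Psi=\varphi\exp(\varepsilon\int_0^x\chi)$ we thus have
$$\Psi'/\Psi=\mu+\varepsilon\chi,\qquad\cL\Psi=\varepsilon^2\chi^2\Psi\ge0\ \text{ outside }J .$$
Since $\chi(-\xi_*)>0>\chi(\xi_*)$, for small $\varepsilon>0$ there is $\kappa'\in(0,\kappa)$ with $|\Psi'|<\kappa'\Psi$ on $\overline G$. Take $c'>0$ with $c'\Psi<\psi$ on $\overline G$, and put $f=c'\Psi e^{-\kappa'y}$. This function does not depend on $a$, and $|f_x|+f_y<0$.

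Fix $\overline y$ with $e^{-\kappa\overline y}<f(0,\overline y)$. As $G\supset(-l,l)$, we have $u(0,\overline y)\le e^{-\Lambda(\overline y)}$, where $\Lambda$ refers to the symmetric problem on $(-l,l)$. By \eqref{eq:Lam} and Theorem \ref{th:2}(ii), $\Lambda(\overline y)\to\kappa\overline y$ as $a\to\infty$. So for large $a$ the function $u-f$ takes a negative value. It is positive on the boundary of $G\times(0,\infty)$, and $f\to0$ as $y\to\infty$. Hence it attains a negative minimum at an interior point $(x,y)$.

At this point \eqref{eq:visc} gives $\cL f+\beta(f-u)\le0$. So $\cL f<0$, and $x\in J$. Moreover, $u_x=f_x$ at $(x,y)$, and for small $h\in(0,y)$
$$u(x,y)-u(x,y-h)+\int_{y-h}^y|u_x(x,s)|\,ds\le h\bigl(f_y+|f_x|+o(1)\bigr)<0 .$$
The left-hand side equals $\int_{y-h}^yS(x,s)\,ds$ and is continuous in $x$. So there is an interval $J'\subset J$ such that, for every $x'\in J'$, $S(x',\cdot)<0$ on a subset of $(y-h,y)$ of positive measure. Step 2 with $y'=y-h$ and Fubini's theorem complete the proof.
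\end{proof}

\begin{remark}
The proof uses the instability of the equilibrium. We do not know whether the no-action region is monotone in fuel for $k\ge0$ on an asymmetric interval.
\end{remark}

\end{document}
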